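\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\cf}[1]{\mathsf{#1}}
\newcommand{\bool}{\cf{bool}}
\newcommand{\To}{\Rightarrow}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\im}[1]{\mathcal{#1}}
\renewcommand{\labelenumi}{(\arabic{enumi})}

\begin{document}
\title{Confluence and Complete Transfer Rules for Tame Interfaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A library can be transported to another representation along any relation
that its operations respect. At higher types, such transports do not compose,
and the usual syntactic rules miss some statements that can be transported.
We address both problems in the standard semantics of simple type theory with
one abstract type. Our positive results concern \emph{tame} interfaces, in
which, roughly, clients never supply a function that returns abstract values.
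They include all predicate types of all orders.

First, we prove a Church--Rosser theorem: two implementations of a tame
interface are connected by $n$ transports along arbitrary relations if and
only if $n$ partial quotients on each side lead to a common implementation.
Every finite implementation of such an interface thus has a unique minimal form.
Second, we derive a preservation theorem for higher-order logic without a choice
operator. For tame interfaces built from the abstract type, Booleans, and
function types, two new definable constants make the syntactic rules complete,
up to logical equivalence, for transport along arbitrary relations.
Finally, every such type that is not tame destroys confluence once four tame
operations are added, and for one second-order interface it is undecidable
whether two finite implementations are connected by transports.
\end{abstract}

\section{Introduction}

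A verified library often passes through several representations before it
reaches its users. At each stage, one relates the old representation to the
new one, checks that the operations respect this relation, and transports the
theorems. For first-order operations, the stages can be merged by composing the
relations. This stops being true when an operation takes a predicate as an
argument.

\paragraph{A Simple Example}
Consider a library with four handles, arranged in the pairs $\{1,2\}$ and
$\{3,4\}$. It has two operations. The test $r\,x\,y$ succeeds if $x$ and $y$
belong to the same pair, or if $x\in\{3,4\}$ and $y=2$. The test $q\,p$ takes a
predicate $p$ on handles and reports whether $p$ separates the members of some
pair.

Both operations respect the quotient that merges $3$ and $4$. After this merge,
$q$ no longer depends on the merged handle. A second transport can hence discard
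that handle and merge $1$ with $2$. What remains is a library with one handle.
Yet no single relation, of any kind, connects the first library to the last
(Example~\ref{ex:tower}). So we have to study chains of transports, whose
intermediate types might be arbitrarily large.

\paragraph{State of the Art}
Isabelle's Lifting package~\cite{lifting} transports terms along partial
quotient types. Kappelmann~\cite{transport} asks what the essence of transport
is and proposes partial Galois connections and equivalences. He proves that
they are closed under function relators and (co)datatypes, subject to order
conditions, and that Galois equivalences on preorders compose if their middle
relations commute. Such transports are \emph{black-box}: they use only the
meaning of a term. Theorems are usually moved by \emph{white-box} transport,
which follows the syntax of a term and applies a transfer rule for each
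constant~\cite{lifting,kuncar,trocq,leantransfer}.

\paragraph{Limitations of Existing Results}
These results show that certain transports are sound. They leave two questions
open. Which implementations can be connected at all, if we allow arbitrary
relations and any number of steps? And can finitely many transfer rules cover
every statement that is invariant under transport? The second question is
difficult because the rules for equality and quantifiers fail for general
relations, while an invariant statement may use both at any type.

\paragraph{Contributions and Outline}
We work with one abstract type, full function spaces, and non-dependent
relators. Section~\ref{sec:basics} introduces \emph{tame} interfaces. A type is
\emph{simple} if it is built from the abstract type, $\bool$, and function types.

In Section~\ref{sec:confluence}, we prove that transport is confluent for tame
interfaces (Theorem~\ref{thm:cr}). Any chain of transports can be replaced by
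successive partial quotients of its two ends. For finite implementations, this
gives unique minimal forms and, at simple types, a decision procedure. It also
supports Kappelmann's choice of Galois equivalences: for tame interfaces and
nonempty types, they connect the same implementations as arbitrary relations.

Among simple types, no larger class has the confluence property
(Theorem~\ref{thm:max}). Outside the class, connectedness of finite
implementations is undecidable already for a fixed second-order interface
(Theorem~\ref{thm:undec}).

In Section~\ref{sec:rules}, we use confluence to answer the second question for
tame simple interfaces and formulas without a choice operator. We define two
polymorphic constants with unconditional transfer rules. With these and the
usual constructors and case distinctions, every formula that is invariant under
all relations has an equivalent that white-box transport can handle
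(Theorem~\ref{thm:complete}).

The examples in Section~\ref{sec:examples} show that no fixed number of
transports suffices, and that the new constants cannot both be omitted.
Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related and future
work. Proofs not given in the main text are in the appendix.

\section{Implementations and Transport}\label{sec:basics}

\subsection{Types and Relators}

We work in set theory with the axiom of choice. Relations are composed from left
to right: $(R\circ S)\,x\,y$ means $\exists z.\ R\,x\,z\land S\,z\,y$. We write
$R\le S$ for inclusion and $\dom R$ for $\{x\mid\exists y.\ R\,x\,y\}$. If
$R\,x\,y$, we call $y$ a \emph{partner} of $x$. Types are given by
\[
\sigma ::= \alpha \mid \sigma\To\sigma \mid F(\sigma_1,\dots,\sigma_n),
\]
where $\alpha$ is the abstract type and $F$ is a natural functor~\cite{bnf},
such as a sum, product, or (co)datatype. The case $n=0$ gives fixed types such as
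$\bool$ and $\mathbb N$. We use only the following properties of $F$. It is a
functor on sets that preserves nonemptiness. Its relator $\cf{rel}_F$ is monotone,
commutes with converse and composition, and sends the graphs of functions
$f_1,\dots,f_n$ to the graph of $\cf{map}_F\,f_1\dots f_n$. We call $F$
\emph{finitary} if $\cf{rel}_F$ also commutes with unions of increasing sequences.
Sums, products, lists, and finite sets are finitary. Streams are not.

A type is \emph{closed} if it does not contain $\alpha$, and \emph{simple} if it
contains no functor other than $\bool$. Given a set $A$, we write $\sigma(A)$ for
the set denoted by $\sigma$ when $\alpha$ is $A$. A relation $T$ between $A$ and
$B$ lifts to a relation $T_\sigma$ between $\sigma(A)$ and $\sigma(B)$:
\begin{gather*}
T_\alpha := T,\qquad
T_{F(\sigma_1,\dots,\sigma_n)} := \cf{rel}_F\,T_{\sigma_1}\dots T_{\sigma_n},\\
T_{\sigma\To\rho}\,f\,g := \forall x\,y.\ T_\sigma\,x\,y\longrightarrow T_\rho\,(f\,x)\,(g\,y).
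\end{gather*}
Lifting preserves equality and converses. At closed types, $T_\sigma$ is equality.

A \emph{partial surjection} $S:A\rightharpoonup B$ is a right-unique, right-total
relation. Equivalently, $S^{-1}\circ S$ is equality on $B$. If $S\,x\,y$, we call
$y$ the \emph{image} of $x$. Between nonempty sets, partial surjections are exactly
the relations of partial quotient types~\cite{lifting}.

\subsection{Implementations}

An \emph{interface} is a finite list of types $\tau_1,\dots,\tau_m$. An
\emph{implementation} $\im A=(A,a_1,\dots,a_m)$ consists of a \emph{carrier} $A$ and
\emph{operations} $a_i\in\tau_i(A)$. It is \emph{finite} if $A$ is. We admit the
empty carrier, which corresponds to an empty partial equivalence relation (PER).
It never occurs if the interface has a constant of type $\alpha$.

\begin{definition}
Let $\im A=(A,\vec a)$ and $\im B=(B,\vec b)$. We write $\im A\sim\im B$ if some
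relation $T$ satisfies $T_{\tau_i}\,a_i\,b_i$ for all $i$. We write
$\im A\to\im B$ if $T$ can be chosen to be a partial surjection.
\end{definition}

Both relations are reflexive, and $\sim$ is symmetric. We write $\sim^n,\to^n$ for
their powers and $\sim^*,\to^*$ for their transitive closures. If
$\im A\sim^*\im B$, the two are \emph{connected}. If $\im A\to^*\im B$, then $\im B$
is a \emph{reduct} of $\im A$. A step along a bijection is an \emph{isomorphism}. An
implementation is \emph{irreducible} if every step $\to$ out of it is an isomorphism.

\subsection{Tame Interfaces}

\begin{definition}\label{def:tame}
Let $\kappa$ range over closed types, $\kappa_0$ over closed types that denote finite
sets, and $F_0$ over finitary functors. \emph{Tame types} $\pi$, \emph{input types}
$\nu$, and \emph{observer types} $\omega$ are given by
\begin{align*}
\pi &::= \alpha\mid\kappa\mid\nu\To\pi\mid F(\pi_1,\dots,\pi_n),\\
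\nu &::= \alpha\mid\omega\mid\kappa_0\To\nu\mid F_0(\nu_1,\dots,\nu_n),\\
\omega &::= \kappa\mid\pi\To\omega\mid F(\omega_1,\dots,\omega_n).
\end{align*}
An interface is tame (simple) if all its types are.
\end{definition}

For example, the following types of an insertion, a sorting function, an integral,
and a topology are tame:
\begin{gather*}
\mathbb N\To\alpha\To\alpha,\qquad
(\alpha\To\alpha\To\bool)\To\alpha\,\cf{list}\To\alpha\,\cf{list},\\
(\alpha\To\mathbb R)\To\mathbb R,\qquad (\alpha\To\bool)\To\bool.
\end{gather*}
So is every type generated from $\alpha$ by forming predicate types
$\sigma_1\To\dots\To\sigma_k\To\bool$. The type $(\alpha\To\alpha)\To\alpha$ is not tame.

Every simple type has the form $\sigma_1\To\dots\To\sigma_k\To b$ with
$b\in\{\alpha,\bool\}$. It is tame exactly when all $\sigma_i$ are input types. It is
an input type exactly when $b=\bool$ and all $\sigma_i$ are tame, or $b=\alpha$ and
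all $\sigma_i$ are closed.

\section{Confluence}\label{sec:confluence}

We compare a transport $\im A\sim\im B$ with \emph{peaks}
$\im A\leftarrow\im C\to\im B$ and \emph{valleys} $\im A\to\im M\leftarrow\im B$. For
every interface, transports and peaks turn out to be the same. For tame interfaces,
transports and valleys are the same as well. So every peak can be turned into a valley.

\subsection{Peaks and Valleys}

The first part of the next lemma goes back to Friedman~\cite{friedman}. The second is
a form of the closure of quasi-PERs under function types~\cite{qper}. Related
distributivity rules for the function relator appear in~\cite{kuncar}.

\begin{lemma}\label{lem:pv}
Let $\sigma$ be any type and let $S,S'$ be partial surjections.
\begin{enumerate}
\item $S_\sigma$ is a partial surjection.
\item If $S,S'$ have the same target, then
$(S\circ S'^{-1})_\sigma=S_\sigma\circ (S'_\sigma)^{-1}$.
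\item If $S,S'$ have the same source, then
$(S^{-1}\circ S')_\sigma=(S_\sigma)^{-1}\circ S'_\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each part is proved by induction on the type. The case $\alpha$ is trivial. The functor
case holds because $\cf{rel}_F$ preserves equality, converse, and composition. It remains
to treat $\sigma\To\rho$. In (1) and (3), we may assume that the source is nonempty, since
otherwise all relations involved are equalities. Every type over the source is then nonempty.

(1) Assume $g$ and $g'$ are partners of $f$. Every $y$ is the image of some $x$, so $g\,y$
and $g'\,y$ are both the image of $f\,x$. Hence $g=g'$. To find a preimage $f$ of a given
$g$, let $f\,x$ be a preimage of $g\,y$ if $x$ has image $y$, and let it be arbitrary
otherwise.

(2) By induction, $(S\circ S'^{-1})_{\sigma\To\rho}\,f\,g$ says that $f\,x$ and $g\,y$ have a
common image whenever $x$ and $y$ do. This holds if $f$ and $g$ have a common image.
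Conversely, assume that it holds, and fix $z$. For every $S_\sigma$-preimage $x$ and every
$S'_\sigma$-preimage $y$ of $z$, the values $f\,x$ and $g\,y$ have a common image. Preimages
of both kinds exist, so this image depends on neither $x$ nor $y$. Call it $h\,z$. Then $h$
is the image of both $f$ and $g$.

(3) Let $T:=S^{-1}\circ S'$. Assume $h$ has images $f$ and $g$, and let $T_\sigma\,x\,y$. By
induction, some $z$ has images $x$ and $y$. Then $h\,z$ has images $f\,x$ and $g\,y$, so
$T_\rho\,(f\,x)\,(g\,y)$.

Conversely, assume $T_{\sigma\To\rho}\,f\,g$. We define $h\,z$ by cases. If $z$ has both an
$S_\sigma$-image $x$ and an $S'_\sigma$-image $y$, then $T_\sigma\,x\,y$ and thus
$T_\rho\,(f\,x)\,(g\,y)$. By induction, we can choose $h\,z$ with images $f\,x$ and $g\,y$. If
$z$ has only the image $x$, or only the image $y$, we use (1) to choose a preimage of $f\,x$
or $g\,y$, respectively. Otherwise, $h\,z$ is arbitrary. Then $h$ has images $f$ and $g$.
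\qed
\end{proof}

\begin{proposition}\label{prop:peak}
For every interface, $({\sim})=({\leftarrow})\circ({\to})$ and
$({\to})\circ({\leftarrow})\le({\sim})$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:pv}, every peak and every valley is a transport. Now assume
$\im A\sim\im B$ along $T$. Let $C$ be the disjoint union of the set of pairs $T$, the set
$A\setminus\dom T$, and the set $B\setminus\dom T^{-1}$. The evident partial maps
$S:C\rightharpoonup A$ and $S':C\rightharpoonup B$ are partial surjections with
$T=S^{-1}\circ S'$. Lemma~\ref{lem:pv}(3) provides operations on $C$ whose images are those of
$\im A$ and $\im B$.
\qed
\end{proof}

\subsection{The Church--Rosser Theorem}

\paragraph{The Setup}
To obtain a valley from $T$, we use its \emph{zigzag closure}
\[
T^\sharp:=\bigcup\nolimits_{n\ge0}T^{(n)},\qquad T^{(n)}:=T\circ(T^{-1}\circ T)^n.
\]
The sequence $T^{(n)}$ is increasing. View $T$ as a bipartite graph, and let $M$ be the set of
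its components that contain an edge. Sending vertices to their components gives partial
surjections $S,S'$ onto $M$ with $T^\sharp=S\circ S'^{-1}$. By Lemma~\ref{lem:pv},
$(T^\sharp)_\sigma$ relates two elements exactly when they have a common image. In particular,
$(T^\sharp)_\sigma$ equals its own zigzag closure.

\begin{lemma}\label{lem:closure}
For every relation $T$, tame type $\pi$, observer type $\omega$, and input type $\nu$,
\[
T_\pi\le(T^\sharp)_\pi,\qquad (T^\sharp)_\omega\le T_\omega,\qquad (T^\sharp)_\nu\le(T_\nu)^\sharp.
\]
\end{lemma}
\begin{proof}
We use simultaneous induction on Definition~\ref{def:tame}. The cases $\alpha$ and $\kappa$ are
immediate. The cases $F(\vec\pi)$ and $F(\vec\omega)$ follow from monotonicity of $\cf{rel}_F$.
The case $\pi\To\omega$ holds because the function relator is antimonotone in its first and
monotone in its second argument. For $\nu=\omega$, use $T_\omega\le(T_\omega)^\sharp$. For a
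finitary functor, we have, componentwise in $\vec\nu$,
\[
\cf{rel}_{F_0}\,(T^\sharp)_{\vec\nu}
\le\cf{rel}_{F_0}\Bigl(\bigcup\nolimits_n (T_{\vec\nu})^{(n)}\Bigr)
=\bigcup\nolimits_n\cf{rel}_{F_0}\bigl((T_{\vec\nu})^{(n)}\bigr)
=\bigcup\nolimits_n\bigl(\cf{rel}_{F_0}\,T_{\vec\nu}\bigr)^{(n)}.
\]
The type $\kappa_0\To\nu$ is a finite product, so the same calculation applies.

Finally, assume $T_{\nu\To\pi}\,f\,g$ and $(T^\sharp)_\nu\,x\,y$. By induction, a zigzag of
$T_\nu$-edges joins $x$ to $y$. Apply $f$ to its left vertices and $g$ to its right vertices.
The result is a zigzag of $T_\pi$-edges from $f\,x$ to $g\,y$. By induction, these edges lie in
$(T^\sharp)_\pi$, which is closed under zigzags. Hence $(T^\sharp)_\pi\,(f\,x)\,(g\,y)$.
\qed
\end{proof}

\paragraph{Confluence Theorems}
We can now prove our first main result.

\begin{theorem}\label{thm:cr}
Assume that $\im A,\im B$ implement a tame interface, and let $n\ge0$. Then
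$\im A\sim^n\im B$ if and only if there is $\im M$ with $\im A\to^n\im M$ and
$\im B\to^n\im M$.
\end{theorem}
\begin{proof}
If $\im A\sim\im B$ along $T$, then also along $T^\sharp$ by Lemma~\ref{lem:closure}. By
Lemma~\ref{lem:pv}(2), corresponding operations have a common image, so we obtain a valley.
Together with Proposition~\ref{prop:peak}, this gives
\[
({\leftarrow})\circ({\to})=({\sim})=({\to})\circ({\leftarrow}).
\]
Thus $\to$ and $\leftarrow$ commute, and $({\sim^n})=({\to^n})\circ({\leftarrow^n})$.
\qed
\end{proof}

\begin{corollary}\label{cor:min}
Assume that $\im A$ is a finite implementation of a tame interface. Then $\im A$ is connected
to an irreducible implementation $\im M$, unique up to isomorphism. It is a reduct of every
implementation connected to $\im A$, finite or not. If the interface is also simple, then
$\im M$ is computable, and $\sim^*$ is decidable on finite implementations.
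\end{corollary}
\begin{proof}
A partial surjection out of a finite set is a bijection or has a smaller target. So $\im A$ has
an irreducible reduct $\im M$. If $\im B\sim^*\im A$, then $\im B$ and $\im M$ have a common
reduct, which is isomorphic to $\im M$. This also proves uniqueness. At simple types, operations
are finite tables, and we can compute $\im M$ by repeatedly trying all partial surjections. Two
finite implementations are connected exactly when the results are isomorphic.
\qed
\end{proof}

Kappelmann~\cite{transport} does not lift a single relation. He lifts two preorders, using the
monotone function relator, together with two transport functions. At each type, he thus obtains a
Galois relator $\lessapprox$. For tame interfaces, the two approaches agree. The definitions and
the proof are in Appendix~\ref{app:galois}.

\begin{proposition}\label{prop:galois}
Assume that $(A,\vec a),(B,\vec b)$ implement a tame interface and that $A,B$ are nonempty. Then
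the following are equivalent:
\begin{enumerate}
\item $(A,\vec a)\sim(B,\vec b)$,
\item some partial Galois equivalence on PERs yields $a_i\lessapprox b_i$ for all $i$,
\item some partial Galois connection on preorders yields $a_i\lessapprox b_i$ for all $i$.
\end{enumerate}
\end{proposition}

\subsection{Beyond Tame Interfaces}

No further simple type can be admitted in Theorem~\ref{thm:cr}.

\begin{theorem}\label{thm:max}
Assume that $\sigma$ is simple and not tame. Then the interface
\[
\alpha,\quad \alpha\To\alpha,\quad \alpha\To\alpha\To\bool,\quad (\alpha\To\bool)\To\alpha,\quad \sigma
\]
has five-element implementations $\im A\sim\im B$ without a common reduct.
\end{theorem}

One might hope for another kind of computable normal form that works for all interfaces. The next
theorem excludes any such form with decidable equality. Both theorems are proved in
Appendix~\ref{app:wild}.

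\begin{theorem}\label{thm:undec}
For finite implementations of the interface
\[
\cf{nil}:\alpha,\quad \cf{app}:\alpha\To\alpha\To\alpha,\quad
\cf{lam}:\alpha\To(\alpha\To\alpha)\To\alpha,\quad \cf{obs}:\alpha\To\bool,
\]
the relation $\sim^*$ is undecidable. So is $\sim^n$ for each $n\ge3$.
\end{theorem}

\section{Complete Transfer Rules}\label{sec:rules}

\paragraph{The Setup}
A \emph{formula} over a simple interface is a Boolean $\lambda$-term over simple types whose free
variables name the operations. It may use truth values, conditionals, and equality at every simple
type, and hence all connectives and quantifiers. This is higher-order logic (HOL) without a choice
operator. A formula is \emph{transferable} if it has the same value in $\im A$ and $\im B$ whenever
$\im A\sim\im B$.

A \emph{plain term} is a $\lambda$-term whose constants are constants of closed type, or
constructors and case distinctions for Booleans, sums, products, and lists. So it has no equality
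or quantifier at any type containing $\alpha$. A \emph{plain term over} a set of polymorphic
constants may also use any type instance of those. A constant $c:\sigma$ has an
\emph{unconditional transfer rule} if $T_\sigma\,c\,c$ for every relation $T$.

By the abstraction theorem~\cite{reynolds}, a plain term over constants with unconditional transfer
rules maps related environments to related values. White-box transport carries out the proof of
this fact, one constant at a time. Our goal is a converse.

\paragraph{Two Constants}
Fix a tame interface and a HOL statement $\psi$ about its operations. We say that $\psi$ holds
\emph{eventually} in $\im A$, written $\cf{Ev}(\psi)$, if
\[
\exists\im B.\ \im A\to^*\im B\ \land\
\forall\im C.\ (\im B\to^*\im C\ \text{ implies that $\psi$ holds in }\im C).
\]

\begin{lemma}\label{lem:ev}
$\cf{Ev}(\psi)$ is definable in HOL and transferable.
\end{lemma}
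\begin{proof}
A reduct of $\im A$ has at most $|A|$ elements, and $\psi$ is invariant under isomorphism. So we
may take all carriers in the definition to be subsets of $A$. If we represent functions by their
graphs, all implementations on subsets of $A$ belong to one type built from $\alpha$. On that type,
HOL can express $\to$, its transitive closure, and the relativisation of $\psi$. This proves
definability.

For transferability, it suffices by Proposition~\ref{prop:peak} to consider a step
$\im A\to\im A'$. A witness $\im B$ for $\im A'$ is also one for $\im A$. If $\im B$ is a witness for
$\im A$, then $\im B$ and $\im A'$ have a common reduct by Theorem~\ref{thm:cr}. That reduct is a
witness for $\im A'$.
\qed
\end{proof}

Write $\cf{Qu}:=(\alpha\To\bool)\To\bool$ and $\cf{Eq}:=\alpha\To\alpha\To\bool$ for the types of the
quantifier $\exists$ and of $(=)$. We apply the lemma to two tame interfaces. The first has
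operations $q:\cf{Qu}$, $e:\cf{Eq}$, and $P:\cf{Qu}$. The second has operations
\[
op:\mathbb N\To\alpha\,\cf{list}\To(\alpha\,\cf{list}\To\bool)\To\alpha,\quad
test:\alpha\To\bool,\quad K:\cf{Qu}\To\cf{Eq}\To\bool.
\]
We define
\[
\cf{Pow}\;q\;e\;P:=\cf{Ev}(\exists p.\ P\,p),\qquad
\cf{Core}\;op\;test\;K:=\cf{Ev}\bigl(K\;\exists\;(=)\bigr).
\]
The arguments that do not occur on the right still matter, because they determine which reducts
exist. By Lemma~\ref{lem:ev}, both constants are definable in HOL and have unconditional transfer
rules. Intuitively, $\cf{Core}$ hands the quantifier and equality of a sufficiently reduced carrier
to the continuation $K$. From these, $\cf{Pow}$ recovers the quantifiers of higher order:

\begin{lemma}\label{lem:rigid}
Assume that the operations of $\im A$ include $(=):\cf{Eq}$ and some $q:\cf{Qu}$ with
$q\,\{x\}\neq q\,\emptyset$ for all $x\in A$. Then $\im A$ is irreducible. In particular,
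$\cf{Pow}\;\exists\;(=)\;P$ holds if and only if $\exists p.\ P\,p$.
\end{lemma}
\begin{proof}
Let $S$ be a step out of $\im A$. If $x\notin\dom S$, then $\{x\}$ and $\emptyset$ have the same image,
so $q$ cannot distinguish them. Hence $S$ is total. If $x$ and $x'$ have the same image, then $x=x'$
and $x=x$ have the same truth value. Hence $S$ is injective.
\qed
\end{proof}

\paragraph{Flat Interfaces}
The constant $\cf{Core}$ has a fixed type, but it has to serve interfaces of every order. We call an
interface \emph{flat} if it consists of one operation $test:\alpha\To\bool$ and operations of the
curried types $\alpha^k\To\alpha$ and $(\alpha^k\To\bool)\To\alpha$, with $k\ge0$, including at least
one constant. The next construction follows the pattern of normalisation by evaluation~\cite{nbe}.

\begin{lemma}\label{lem:flat}
From a tame simple interface, one can compute a flat interface, a type $\beta$, and two lists of plain
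terms with the following properties.
\begin{enumerate}
\item The first list turns each implementation $\im A$ into a flat implementation $\im A^\flat$ with
carrier $\beta(A)$.
\item The second turns each flat implementation $\im V$ into an implementation $\cf{dec}\,\im V$ of the
original interface, with the same carrier.
\item $\im A\sim\cf{dec}\,\im A^\flat$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Sigma$ consist of $\alpha$, $\bool$, and all subexpressions of the types $\tau_i$. Let $\beta$ be
the sum of the types in $\Sigma$, with injections $\cf{in}_\sigma$. The implementation $\im A^\flat$ has
the constants $c_i:=\cf{in}_{\tau_i}\,a_i$ and a default constant $\cf{in}_\bool\,\cf{False}$. Its
operation $test$ holds exactly on $\cf{in}_\bool\,\cf{True}$. For each
$\sigma=\sigma_1\To\dots\To\sigma_k\To b$ in $\Sigma$, it also has the operation
\[
\cf{ap}_\sigma\,(\cf{in}_\sigma f)\,(\cf{in}_{\sigma_1}x_1)\dots(\cf{in}_{\sigma_k}x_k)
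:=\cf{in}_b\,(f\,x_1\dots x_k).
\]
If $b=\bool$, we add
\[
\cf{abs}_\sigma\,p:=\cf{in}_\sigma\bigl(\lambda x_1\dots x_k.\ p\,(\cf{in}_{\sigma_1}x_1)\dots(\cf{in}_{\sigma_k}x_k)\bigr).
\]
If $b=\alpha$ and all $\sigma_i$ are closed, let $\vec s_1,\dots,\vec s_N$ be the finitely many argument
tuples. We add
\[
\cf{tab}_\sigma\,(\cf{in}_\alpha x_1)\dots(\cf{in}_\alpha x_N):=\cf{in}_\sigma(\vec s_n\mapsto x_n).
\]
Arguments in the wrong summand give the default value. All these definitions are plain terms.

Over the resulting flat interface, we define $\cf{dec}_\sigma:\alpha\To\sigma$ for tame
$\sigma\in\Sigma$ and $\cf{enc}_\sigma:\sigma\To\alpha$ for input types $\sigma\in\Sigma$. With
$\cf{out}_\alpha:=\lambda w.\,w$ and $\cf{out}_\bool:=test$, let
\begin{align*}
\cf{dec}_\sigma\,w\,y_1\dots y_k&:=\cf{out}_b\bigl(\cf{ap}_\sigma\,w\,(\cf{enc}_{\sigma_1}y_1)\dots(\cf{enc}_{\sigma_k}y_k)\bigr),\\
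\cf{enc}_\sigma\,g&:=\cf{abs}_\sigma\bigl(\lambda w_1\dots w_k.\ g\,(\cf{dec}_{\sigma_1}w_1)\dots(\cf{dec}_{\sigma_k}w_k)\bigr)&&\text{if }b=\bool,\\
\cf{enc}_\sigma\,g&:=\cf{tab}_\sigma\,(g\,\vec s_1)\dots(g\,\vec s_N)&&\text{if }b=\alpha.
\end{align*}
The operations of $\cf{dec}\,\im V$ are the $\cf{dec}_{\tau_i}\,c_i$.

Let $J$ be the graph of $\cf{in}_\alpha:A\to\beta(A)$. We show by induction that, in $\im A^\flat$,
\[
J_\pi\,f\,(\cf{dec}_\pi(\cf{in}_\pi f))\qquad\text{and}\qquad
J_\nu\,f\,g\longrightarrow\cf{enc}_\nu\,g=\cf{in}_\nu\,f.
\]
For the first claim, assume $J_{\sigma_i}\,x_i\,y_i$ for all $i$. Then
$\cf{enc}_{\sigma_i}y_i=\cf{in}_{\sigma_i}x_i$, so
$\cf{dec}_\pi(\cf{in}_\pi f)\,\vec y=\cf{out}_b(\cf{in}_b(f\,\vec x))$. This is a $J_b$-partner of
$f\,\vec x$. For the second claim with $b=\bool$, the first claim at the types $\sigma_i$ gives
\[
g\,(\cf{dec}_{\sigma_1}(\cf{in}_{\sigma_1}x_1))\dots(\cf{dec}_{\sigma_k}(\cf{in}_{\sigma_k}x_k))=f\,\vec x
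\]
for all $\vec x$. With $b=\alpha$, we have $g\,\vec s_n=\cf{in}_\alpha(f\,\vec s_n)$ for all $n$. In both
cases, $\cf{enc}_\nu\,g=\cf{in}_\nu\,f$ follows. The first claim for $f=a_i$ proves (3).
\qed
\end{proof}

\paragraph{Completeness Theorem}
We are ready for our second main result.

\begin{theorem}\label{thm:complete}
From a formula $\varphi$ over a tame simple interface, one can compute a plain term $\varphi^\dagger$
over $\cf{Pow}$ and $\cf{Core}$ such that the following are equivalent:
\begin{enumerate}
\item $\varphi$ has the same value in $\im A$ and $\im B$ whenever $\im A\to\im B$,
\item $\varphi$ is transferable,
\item $\varphi$ and $\varphi^\dagger$ have the same value in every implementation.
\end{enumerate}
\end{theorem}
\begin{proof}
We construct $\varphi^\dagger$ in three steps.

\emph{Flattening.} Substitute the terms $\cf{dec}_{\tau_i}c_i$ of Lemma~\ref{lem:flat} into $\varphi$. We
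obtain a formula $\varphi'(\vec v)$ over the flat interface, whose operations we call $\vec v$.

\emph{Removing equality and quantifiers.} Consider the types generated by
\[
\rho::=\alpha\mid\bool\mid\rho\times\rho\mid\rho\To\bool.
\]
We apply the standard elimination of function types to $\varphi'$: represent functions by their graphs,
restrict quantifiers to graphs of total functions, and express ``the term $t$ has value $y$'' by
recursion on $t$. The result is an equivalent statement whose equations and quantifiers are all at types
$\rho$. The operations $\vec v$ enter only through equations such as $v_i\,\vec x=y$. This is possible
because, up to currying, the argument and result types of a flat interface are among the types $\rho$.

Now take variables $q:\cf{Qu}$ and $e:\cf{Eq}$, and define terms $q_\rho,e_\rho$ by recursion. At $\alpha$,
they are $q$ and $e$. At $\bool$, they are the existential quantifier and equality. At products, we nest
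the quantifiers and conjoin the equations. Finally,
\[
q_{\rho\To\bool}:=\cf{Pow}\;q_\rho\;e_\rho,\qquad
e_{\rho\To\bool}\;p\;p':=\neg\,q_\rho\,(\lambda x.\ p\,x\neq p'\,x).
\]
By induction and Lemma~\ref{lem:rigid}, these are the true existential quantifiers and equalities if $q$
and $e$ are. Expressing all quantifiers and equations by them gives a plain term $\psi(\vec v,q,e)$ over
$\cf{Pow}$ such that, in every flat implementation,
\begin{equation}\label{eq:psi}
\psi(\vec v,\exists,=)\longleftrightarrow\varphi'(\vec v).
\end{equation}

\emph{Packing.} We combine $\vec v$ into a pair $\cf{pack}\,\vec v=(op,test)$. The value $op\;n\;xs\;p$ is
the $n$-th $\alpha$-valued operation, applied either to the entries of $xs$ or to
$\lambda x_1\dots x_k.\ p\,[x_1,\dots,x_k]$, according to its type. If $n$ or the length of $xs$ does not
fit, it is the default constant. We recover each operation by fixing $n$, supplying a dummy for the unused
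argument, and extending a $k$-ary predicate by $\cf{False}$ to lists of other lengths. So there are plain
terms with $\cf{unpack}\,(\cf{pack}\,\vec v)=\vec v$. Let
\[
\cf{body}\;u:=\lambda q\,e.\ \psi(\cf{unpack}\,u,q,e),\qquad
\varphi^\dagger:=\cf{Core}\;u_0\;(\cf{body}\;u_0).
\]
Here $u_0$ is $\cf{pack}$ applied to the terms that define $\im A^\flat$, it supplies the first two arguments
of $\cf{Core}$, and $\cf{Core}$, $\cf{body}$, and $\cf{pack}$ are instantiated at $\beta$.

\emph{Correctness.} Statements (1) and (2) are equivalent by Proposition~\ref{prop:peak}, and (3) implies (2)
by the abstraction theorem. Assume (2) and fix $\im A$. Since $\cf{dec}$ and $\cf{unpack}$ are plain,
$\varphi'(\cf{unpack}\,u)$ is invariant under transport of $u$. By Lemma~\ref{lem:flat}(3), its value at
$u_0$ is the value of $\varphi$ in $\im A$.

Consider a step $(u,\cf{body}\,u)\to(u',K')$ along $S$, omitting carriers. By the abstraction theorem,
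$\cf{body}\,u'$ is an image of $\cf{body}\,u$. Images are unique by Lemma~\ref{lem:pv}(1), so
$K'=\cf{body}\,u'$. Hence every reduct of $(u_0,\cf{body}\,u_0)$ has the form $(u',\cf{body}\,u')$ with
$u_0\to^*u'$. In each of them, \eqref{eq:psi} gives
\[
\cf{body}\;u'\;\exists\;(=)\ \longleftrightarrow\ \varphi'(\cf{unpack}\,u')
\ \longleftrightarrow\ \varphi'(\cf{unpack}\,u_0).
\]
So the statement $K\;\exists\;(=)$ has the same value in all reducts, namely the value of $\varphi$ in
$\im A$. By the definition of $\cf{Core}$, this is the value of $\varphi^\dagger$.
\qed
\end{proof}

Like other preservation theorems, Theorem~\ref{thm:complete} is a statement about expressiveness. It does not
decide whether a given formula is transferable.

\section{Application Examples}\label{sec:examples}

Theorem~\ref{thm:cr} turns questions about arbitrary chains into questions about reducts. We give two examples,
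both for the tame interface $r:\cf{Eq}$, $q:\cf{Qu}$.

\begin{example}\label{ex:tower}
\emph{No fixed number of transports suffices.} Let $\im P_m$ have carrier $\{1,\dots,m\}$, and let
$\ell\,x:=\lceil x/2\rceil$ be the level of $x$. A \emph{pair} is a level with two elements. Let $r\,x\,y$ hold
if $\ell\,x=\ell\,y$, or if $\ell\,x=\ell\,y+1$ and $y$ is even. Let $q\,p$ hold if $p$ separates some pair. The
library in the introduction is $\im P_4$.

Consider a step out of $\im P_m$. If it merges $x$ and $y$, then $r\,x\,y$ and $r\,y\,x$ hold, so
$\ell\,x=\ell\,y$. It cannot discard a member $x$ of a pair, since $q\,\{x\}\ne q\,\emptyset$. It can merge a pair
only if it discards the whole next level, since every element of that level distinguishes the pair through $r$.
Up to isomorphism, this leaves only the following proper steps:
\[
\im P_{2k+1}\to\im P_{2k}\quad(k\ge0),\qquad
\im P_{2k+1}\to\im P_{2k-1},\quad \im P_{2k}\to\im P_{2k-1}\quad(k\ge1).
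\]
They discard the unpaired element, merge the highest pair, or do both, and each respects $r$ and $q$. So every step
removes at most two elements. By Theorem~\ref{thm:cr}, the shortest chain from $\im P_{2n+1}$ to $\im P_1$ has
exactly $n$ transports. Likewise, $\im P_4\not\sim\im P_1$.
\end{example}

\begin{example}\label{ex:parity}
\emph{Plain terms alone are incomplete.} Let $\im X_1$ and $\im X_3$ have carriers $\{0\}$ and $\{-1,0,1\}$. In
both, $r$ is equality, and $q\,p$ says that $p$ holds for an odd number of elements. Both are irreducible by
Lemma~\ref{lem:rigid}. By Theorem~\ref{thm:cr}, no chain of transports connects them. The transferable formula
$\cf{Ev}(\forall x\,y.\ x=y)$ holds in $\im X_1$ and fails in $\im X_3$.

However, no Boolean plain term distinguishes them. The involution $x\mapsto-x$ acts on every type over
$\{-1,0,1\}$, by conjugation on functions and by the mapper on datatypes. Lift the relation $\{(0,0)\}$ from
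$\im X_3$ to $\im X_1$ as usual, but require at each function type that the left function is fixed by the
involution. All related elements on the left are then fixed.

The abstraction theorem still holds for plain terms. The only new obligation is that certain functions are fixed.
This is true because plain terms commute with the involution, and so denote fixed elements in fixed environments.
The two equalities are related. So are the two operations $q$: if $p$ is related to $p'$, then $p\,1=p\,(-1)$, and
thus $q\,p=p\,0=p'\,0=q\,p'$. Hence every Boolean plain term has the same value in both implementations.
\end{example}

\section{Related Work}\label{sec:related}

\paragraph{Transport in Proof Assistants}
Our starting point is Kappelmann's framework~\cite{transport}, which generalises that of Huffman and
Kun\v{c}ar~\cite{lifting}. His composition theorem assumes that two given middle relations commute.
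Theorem~\ref{thm:cr} restricts the interface instead, allows all relations, and does not collapse the chain to one
step, which Example~\ref{ex:tower} shows to be impossible. His framework also has dependent relators, which we do not
treat.

Kun\v{c}ar~\cite{kuncar} gives transfer rules for logical constants under totality and uniqueness assumptions.
Trocq~\cite{trocq} tracks similar assumptions in dependent type theory, and Chen and Raggi~\cite{leantransfer} bring
Isabelle's method to Lean. We know of no completeness theorem for these rule sets. Krishnaswami and
Dreyer~\cite{qper} base a model of parametricity on relations closed under zigzags, and Angiuli et
al.~\cite{angiuli} turn such relations into equivalences of quotients. That construction is the source of our valleys.
We determine the simple types at which an arbitrary relation may be replaced by such a relation, and use peaks to
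obtain confluence.

\paragraph{Representation Independence}
For first-order interfaces, one logical relation suffices to prove observational equivalence~\cite{mitchell,lasota}.
At higher types, it is well known that single logical relations are incomplete and do not compose. The established
remedies change the notion of relation, as in prelogical relations~\cite{prelogical} and the bisimulations of Sumii and
Pierce~\cite{sumii}. Honsell and Sannella~\cite{prelogical} also decompose prelogical relations into three logical
relations, passing through structures with indeterminates. Those structures need not have full function spaces. Our
examples show that, with full function spaces, chains have no bounded length and remain incomplete. The modified
relation in Example~\ref{ex:parity} is in the style of Plotkin's Kripke logical relations~\cite{plotkin}.

\paragraph{Invariance and Definability}
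Feferman~\cite{feferman} characterises first-order logic without equality by monadic operations that are invariant
under surjections, and asks for a logical description of the invariant operations in general. Bonnay and
Engstr\"om~\cite{bonnay} obtain such a correspondence for the action of quantifiers on definable sets.
Theorem~\ref{thm:complete} answers a neighbouring question: it concerns partial surjections and HOL-definable
operations, at tame argument types of every order.

\section{Conclusion and Future Work}\label{sec:conclusion}

For tame interfaces, every chain of transports can be replaced by partial quotients of its ends. This gives minimal
forms for finite implementations. At simple types, it also gives two constants that complete white-box transport along
arbitrary relations. Among simple types, tameness is exactly the condition under which confluence holds in the presence
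of arbitrary tame operations.

\paragraph{Future work}
We do not know whether finitely many definable constants are complete for interfaces that are not tame. Dependent
relators and completeness for rules with side conditions remain to be studied. Our proofs use the axiom of choice and
have not been formalised in a proof assistant.

\appendix
\section{Partial Galois Connections}\label{app:galois}

We recall the definitions of~\cite{transport} for the case of preorders. Let $L$ on $A$ and $R$ on $B$ be
transitive and reflexive on their fields. Monotone functions $l:A\to B$ and $r:B\to A$ form a \emph{partial Galois
connection} if $L\,x\,(r\,y)\longleftrightarrow R\,(l\,x)\,y$ for all $x,y$ in the respective fields. They form a
\emph{partial Galois equivalence} if $r,l$ also form a connection from $R$ to $L$.

The lifting $L^\oplus_\sigma$ is defined like $L_\sigma$, except that related functions must also each be related to
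themselves. By induction, $L^\oplus_\sigma$ is reflexive on its field. The transport functions lift by the mapper at
functors and by $l_{\sigma\To\rho}\,f:=\lambda y.\ l_\rho\,(f\,(r_\sigma\,y))$, and symmetrically for $r$. Finally,
$a\lessapprox b$ means that $b$ is in the codomain of $R^\oplus_\sigma$ and $L^\oplus_\sigma\,a\,(r_\sigma\,b)$.

\begin{proof}[of Proposition~\ref{prop:galois}]
Given partial surjections $S:A\rightharpoonup M$ and $S':B\rightharpoonup M$, say that $l,r$ \emph{preserve images} if
$S\,x\,z$ implies $S'\,(l\,x)\,z$, and $S'\,y\,z$ implies $S\,(r\,y)\,z$. This property passes to all types. At functors,
it follows from the relator laws. At $\sigma\To\rho$, let $f$ have image $h$ and $y$ have image $z$. Then $r_\sigma\,y$
has image $z$, so $f\,(r_\sigma\,y)$ and $l_\rho\,(f\,(r_\sigma\,y))$ have image $h\,z$. The case of $r$ is symmetric.

Assume (1). Theorem~\ref{thm:cr} gives a valley along some $S,S'$. Let $L:=S\circ S^{-1}$ and $R:=S'\circ S'^{-1}$, and
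choose $l,r$ that preserve images. They form a partial Galois equivalence on PERs. By Lemma~\ref{lem:pv}, $L_\sigma$ and
$R_\sigma$ are the PERs of having a common image, so they equal $L^\oplus_\sigma$ and $R^\oplus_\sigma$. Since $a_i$, $b_i$,
and $r_{\tau_i}\,b_i$ have a common image, $a_i\lessapprox b_i$. This proves (2), which implies (3).

Assume (3). The relations $L^\sharp$ and $R^\sharp$ are the PERs generated by $L$ and $R$. The functions $l,r$ are monotone
and satisfy $L\,x\,(r\,(l\,x))$ and $R\,(l\,(r\,y))\,y$ on the fields. So they induce mutually inverse maps between the sets
of classes. Identifying these sets, we obtain $S,S'$ with $L^\sharp=S\circ S^{-1}$ and $R^\sharp=S'\circ S'^{-1}$ such that
$l,r$ preserve images.

Lemma~\ref{lem:closure} holds with $L^\oplus_\sigma$ in place of $T_\sigma$ and $L^\sharp$ in place of $T^\sharp$. Only the
function cases change. At $\nu\To\pi$, the hypothesis has become stronger. At $\pi\To\omega$, functions related by the PER
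$(L^\sharp)_{\pi\To\omega}$ are also related to themselves, which gives the extra condition. At $\kappa_0\To\nu$, the extra
condition is automatic because $L^\oplus_\nu$ is reflexive on its field. Thus $L^\oplus_{\tau_i}\le(L^\sharp)_{\tau_i}$, and
likewise for $R$. Now $a_i\lessapprox b_i$ implies that $b_i$ has an image, and that $r_{\tau_i}\,b_i$ and $a_i$ have this
image too. We have a valley, and (1) follows.
\qed
\end{proof}

\section{Beyond Tame Interfaces}\label{app:wild}

\subsection{Failure of Confluence}

Let $Z:=\mathbb Z/4$ and $A:=Z\cup\{j\}$ for a new element $j$. On $A$, let
\[
T:=\{(x,x),(x,x+1)\mid x\in Z\},\qquad E:=Z\times Z.
\]

\begin{lemma}\label{lem:wild}
Let $\sigma$ be simple. If $\sigma$ is not tame, then $\dom T_\sigma\not\subseteq\dom E_\sigma$. If $\sigma$ is not an input
type, then $\dom E_\sigma\not\subseteq\dom T_\sigma$.
\end{lemma}
\begin{proof}
Let $R\in\{T,E\}$. Every $R_\sigma$ is nonempty, as constant functions show, and every $\sigma(A)$ has at least two elements.
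We first show that, if $\sigma$ contains $\alpha$, then
\begin{enumerate}
\item[(a)] $\dom R_\sigma\ne\sigma(A)$, and
\item[(b)] if $R_\sigma\,x\,y$, then $R_\sigma\,x'\,y$ for some $x'\ne x$.
\end{enumerate}
Both hold at $\alpha$. Consider $\sigma\To\rho$. For (a), if $\rho$ contains $\alpha$, take a constant function with a value
outside $\dom R_\rho$. Otherwise, $R_\rho$ is equality, and we take a function that separates two elements with a common
$R_\sigma$-partner. For (b), if $\sigma$ contains $\alpha$, change the function at a point outside $\dom R_\sigma$. Otherwise,
$R_\sigma$ is equality, and we change one value using (b) at $\rho$.

We now prove the lemma by induction on $\sigma=\sigma_1\To\dots\To\sigma_k\To b$. Given $u\in\sigma_i(A)$ and
$v_0,v_1\in b(A)$, let $f\,x_1\dots x_k$ be $v_1$ if $x_i=u$ and $v_0$ otherwise. Suppose that $\sigma_i$ contains $\alpha$,
that $u\in\dom R_{\sigma_i}$, and that $v_0,v_1$ have no common $R_b$-partner. Then $f\notin\dom R_\sigma$ by (b).

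Let $\{R,R'\}=\{T,E\}$, and assume that $u\in\dom R_{\sigma_i}\setminus\dom R'_{\sigma_i}$. Then $\sigma_i$ contains $\alpha$.
Choose $(v_0,v_1)$ to be $(\cf{False},\cf{True})$ or $(0,j)$, according to $b$. Then $f\notin\dom R_\sigma$, while the constant
function with value $v_0$ is an $R'_\sigma$-partner of $f$. With the induction hypothesis, this proves the first claim, and the
second claim for $b=\bool$.

In the remaining case, $b=\alpha$ and some $\sigma_i$ contains $\alpha$. Choose any $u\in\dom T_{\sigma_i}$ and
$(v_0,v_1):=(0,2)$. These values have no common $T$-partner, so $f\notin\dom T_\sigma$. Both lie in $Z$, so $f\in\dom E_\sigma$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:max}]
By Lemma~\ref{lem:wild}, there are $a,b$ with $T_\sigma\,a\,b$ and $a\notin\dom E_\sigma$. Let $s$ be the successor function on
$Z$, with $s\,j:=j$. Let $d\,x\,y$ hold only for $(x,y)=(j,0)$. Let $h\,p$ be $1$ if $p\,j$ and $0$ otherwise. Then
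\[
\im A:=(A,0,s,d,h,a)\qquad\text{and}\qquad\im B:=(A,0,s,d,\lambda p.\,1,b)
\]
are related along $T$.

Let $S$ be a step out of $\im A$. Because of $0$ and $s$, its domain contains $Z$. Suppose $j\notin\dom S$. Then $\emptyset$ and
$\{j\}$ have the same image, so $h$ forces $S$ to merge $0$ and $1$. Because of $s$, it merges all of $Z$. Hence
$S\circ S^{-1}=E$, and $a\in\dom S_\sigma=\dom E_\sigma$, a contradiction. So $j\in\dom S$. Now $d$ shows that neither $j$ nor $0$
is merged with another element, and $s$ extends this to all of $Z$. Thus $\im A$ is irreducible.

A common reduct would therefore be isomorphic to $\im A$. It would have five elements and so be isomorphic to $\im B$ as well. This
is impossible, since $h$ is not constant.
\qed
\end{proof}

\subsection{Undecidability}

A \emph{binding algebra} is a finite set $D$ with at least three elements, together with $\cf{nil}\in D$, $\cf{app}:D\times D\to D$,
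and $\cf{lam}:D\times D^D\to D$. It interprets the expressions
\[
t::=x\mid\cf{nil}\mid\cf{app}(t,t)\mid\cf{lam}(t,\lambda x.\,t).
\]
An element is \emph{reachable} if it is the value of a closed expression. We use Loader's theorem~\cite{loader}: given a finite
nonempty set $X$, a type $\sigma$ built from $\alpha$ and $\To$, and $f\in\sigma(X)$, it is undecidable whether $f$ is the value of a
closed $\lambda$-term without constants.

\begin{lemma}\label{lem:reach}
Reachability in binding algebras is undecidable.
\end{lemma}
\begin{proof}
Let $\rho_0,\dots,\rho_m$ be the distinct subexpressions of $\sigma$. Let $D$ be the disjoint union of an error element, tags
$0,\dots,m$, and the sets $\rho_i(X)$. Set $\cf{nil}:=0$ and $\cf{app}(0,i):=i+1$ for $i<m$. On a function and an argument of matching
type, $\cf{app}$ is application. If $\rho_i=\rho\To\rho'$ and $h$ maps $\rho(X)$ into $\rho'(X)$, let $\cf{lam}(i,h)$ be the restriction
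of $h$ to $\rho(X)$. All other results are the error element.

If $f$ is definable, it has a $\beta$-normal definition. All its subterms have types among the $\rho_i$, so it translates to an
expression with value $f$. Conversely, assign types $\rho_i$ to the free variables of an expression, and let the variables range over
values of those types. By induction, the value of the expression is always the error element, always the same tag, or given by one
typed $\lambda$-term. In the case of $\cf{lam}$, the tag determines the type to assign to the bound variable. So $f$ is reachable if and
only if it is definable.
\qed
\end{proof}

Fix a binding algebra $D$. As in parametric higher-order abstract syntax~\cite{phoas}, let $W$ be the set of finite trees
\[
w::=\cf{Var}(d)\mid\cf{Nil}\mid\cf{App}(w,w)\mid\cf{Lam}(w,(w_d)_{d\in D}),
\]
and let $\cf{ev}:W\to D$ evaluate them, with $\cf{ev}(\cf{Var}(d))=d$. A relation $R$ on $D$ induces a relation $\hat R$ on $W$, which
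relates only trees with the same root. It relates $\cf{Var}(d)$ to $\cf{Var}(d')$ if $R\,d\,d'$, and acts componentwise on $\cf{Nil}$ and
$\cf{App}$. It relates $\cf{Lam}(w,(w_d))$ to $\cf{Lam}(w',(w'_d))$ if $\hat R\,w\,w'$, and $\hat R\,w_d\,w'_{d'}$ whenever $R\,d\,d'$. If $R$
is equality, so is $\hat R$.

\begin{lemma}\label{lem:uniform}
If $\hat R\,w\,w$ for every $R$, then $\cf{ev}(w)$ is reachable.
\end{lemma}
\begin{proof}
Call $\mathbf w:D^n\to W$ \emph{uniform} if, for every $R$, it maps componentwise $R$-related tuples to $\hat R$-related trees. We show that
$\vec d\mapsto\cf{ev}(\mathbf w(\vec d))$ is then given by an expression in $n$ variables. We use induction on the maximal height of the values.
Taking the total relation shows that all values have the same root. The case $\cf{Nil}$ is trivial. For $\cf{App}$, both components are uniform.
For $\cf{Lam}$, the first component is uniform, and so is the body as a function of $n+1$ variables.

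For $\cf{Var}$, we obtain $g:D^n\to D$ that commutes with every map $D\to D$. We show that $g$ is a projection, by an argument that goes back
to~\cite{galvin}. Fix distinct $d^-,d^+\in D$. Let $\mathcal U$ consist of the sets $P\subseteq\{1,\dots,n\}$ such that $g$ returns $d^+$ on the tuple
that is $d^+$ on $P$ and $d^-$ elsewhere. Commuting with a constant map gives $\emptyset\notin\mathcal U$. Commuting with the characteristic map of $d$
gives
\[
g(\vec d)=d\ \longleftrightarrow\ \{k\mid d_k=d\}\in\mathcal U.
\]
As $|D|\ge3$, exactly one part of any partition into three possibly empty parts lies in $\mathcal U$. So $\mathcal U$ has a minimal member, which must be
a singleton $\{k\}$, and every member contains $k$. Hence $g(\vec d)=d_k$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:undec}]
Let $v\in D$. Let $I$ consist of a symbol $*$ and all binary relations on $D$. The carrier of $\im A$ is the finite set of partial maps from $I$ to $D$.
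Write $e_i(d)$ for the map that is defined only at $i$ and has value $d$ there. We define
\begin{gather*}
\cf{nil}_i:=\cf{nil},\qquad \cf{app}(x,y)_i:=\cf{app}(x_i,y_i),\\
\cf{lam}(x,h)_i:=\cf{lam}\bigl(x_i,\ d\mapsto h(e_i(d))_i\bigr).
\end{gather*}
A component is undefined if any value on its right-hand side is. Let $\cf{obs}\,x$ say that $x_i=v$ for all $i\in I$. Let $\im O$ be the one-element
implementation in which $\cf{obs}$ is false. We show that $\im A\not\sim^*\im O$ if $v$ is reachable, and $\im A\sim^3\im O$ otherwise. By
Lemma~\ref{lem:reach}, this proves the theorem.

Assume that a closed expression $t$ has value $v$. By induction on expressions, evaluation in $\im A$ agrees with evaluation in $D$ at every index where the
environment is defined. So $\cf{obs}\,t$ holds in $\im A$. It fails in $\im O$, and the abstraction theorem excludes any chain.

Now assume that $v$ is not reachable. We construct a chain
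\[
\im A\leftarrow\im C\sim\im C'\to\im O.
\]
The carrier of $\im C$ is the set of partial maps from $I$ to $W$. Its first three operations are defined as above, using the tree constructors, with
$e_i(d)$ now having value $\cf{Var}(d)$. Its test is that of $\im A$, applied after componentwise evaluation. Componentwise evaluation is surjective and relates
the operations, so $\im C\to\im A$.

The \emph{constraints} are the triples $(R,R',=)$ for distinct relations $R,R'$, and the triples $(*,R,R)$. Call $c$ \emph{coherent} if $\hat Q\,c_i\,c_k$ holds for
every constraint $(i,k,Q)$ such that $c_i$ and $c_k$ are defined. The set $U$ of coherent maps has three properties:
\begin{enumerate}
\item It contains $\cf{nil}$ and all $e_i(d)$, and it is closed under restriction and $\cf{app}$.
\item If $(i,k,Q)$ is a constraint and $Q\,d\,d'$, then $e_i(d)\cup e_k(d')\in U$.
\item $\cf{obs}$ is false on $U$.
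\end{enumerate}
The first two are immediate. For the third, a total coherent map has a single value $w$, which satisfies $\hat R\,w\,w$ for all $R$. By Lemma~\ref{lem:uniform},
$\cf{ev}(w)\neq v$.

The carrier of $\im C'$ is $U$. It inherits $\cf{nil}$, $\cf{app}$, and $\cf{obs}$. For $h':U\to U$ and $c\in U$, let
\[
h^\circ(c):=\bigcap\{h'(u')\mid c\subseteq u'\in U\},\qquad \cf{lam}'(u,h'):=\cf{lam}(u,h^\circ).
\]
This makes sense because $\cf{lam}$ applies its argument only to the $e_i(d)$. We check that $\cf{lam}'(u,h')$ is coherent. Assume that it is defined at $i$ and $k$ for a
constraint $(i,k,Q)$. We have $\hat Q\,u_i\,u_k$. Given $Q\,d\,d'$, let $u':=e_i(d)\cup e_k(d')$, which is in $U$ by (2). Then $h^\circ(e_i(d))_i=h'(u')_i$ and
$h^\circ(e_k(d'))_k=h'(u')_k$. These trees are $\hat Q$-related since $h'(u')\in U$, as required.

Finally, relate $c$ in $\im C$ to $u$ in $\im C'$ if $c\subseteq u$. The operations $\cf{nil}$ and $\cf{app}$ respect this relation, and $\cf{obs}$ does by (1) and (3).
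If $c\subseteq u$ and $h$ is related to $h'$, then $h(e_i(d))\subseteq h^\circ(e_i(d))$ for all $i$ and $d$. Hence $\cf{lam}(c,h)\subseteq\cf{lam}'(u,h')$. Thus
$\im C\sim\im C'$. By (3), the constant map gives $\im C'\to\im O$.
\qed
\end{proof}

\end{document}
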